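\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
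\DeclareMathOperator{\Arank}{Arank}
\DeclareMathOperator{\Retr}{Re\,tr}

\begin{document}

\begin{frontmatter}

\title{The Sparsest Generalized Singular Value Decompositions of Square Dual Quaternion Matrix Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The restricted singular value decomposition (RSVD) and the product-product singular value decomposition (PPSVD) reduce three real $n\times n$ matrices to at most $3n$ nonzero entries. Their dual quaternion versions, due to Ling, Ma and Wei, retain unreduced infinitesimal blocks. We determine how far the reduction can be carried. With unitary outer and nonsingular inner transformations, every triplet of $n\times n$ dual quaternion matrices can be reduced to at most $3n+\lfloor n^2/3\rfloor$ nonzero entries, and for every $n$ some triplets require this many. The formula is the same for both decompositions. If each of the three matrices has rank equal to its appreciable rank, the worst case is $n^2/4+O(n)$ entries for the RSVD and $n^2/8+O(n)$ for the PPSVD. For products of $k$ square matrices of order $n\ge2$, the worst case equals $kn$ plus the number of edges of the $k$-partite Tur\'an graph on $n$ vertices if and only if $k\le3$. Two examples illustrate the reduction and the obstruction.
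\end{abstract}

\end{frontmatter}

\section{Introduction}

Dual quaternions encode a rotation and a translation in a single number, and matrices over them are used in robotics and formation control. For one such matrix, the singular value decomposition (SVD) is as sparse as in the real case: Qi and Luo \cite{QL} proved that every dual quaternion matrix is unitarily equivalent to a diagonal one.

Generalized singular value decompositions treat several matrices at once. Zha developed the restricted SVD (RSVD) \cite{ZhaR} and the product-product SVD (PPSVD) \cite{ZhaP} of a triplet, and De Moor and Zha \cite{DZ} treated chains of any length. In these real and complex decompositions, each reduced matrix has at most one nonzero entry in each row and column. A triplet of $n\times n$ matrices therefore needs at most $3n$ entries.

Ling, Ma and Wei extended this theory to dual quaternion pairs \cite{LMW2} and triplets \cite{LMW3}. Their RSVD with nonsingular transformations \cite[Theorem 4.2]{LMW3} and their PPSVD \cite[Theorem 5.1]{LMW3} contain infinitesimal blocks with no prescribed structure. For instance, if all three matrices are infinitesimal, the stated PPSVD pattern allows all $3n^2$ entries to be nonzero. This raises the question of how much of these blocks a better decomposition could remove.

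We answer it exactly for square triplets. For both decompositions and every $n$, the worst-case number of nonzero entries in the sparsest reduced triplet is
\[
3n+\lfloor n^2/3\rfloor .
\]
The upper bound is constructive. The lower bound holds even if the zero pattern is chosen separately for each triplet, and an entry is counted only once although it has a standard and an infinitesimal part. We also study triplets in which each matrix has rank equal to its appreciable rank. It is asserted in \cite[Remark 5.1]{LMW3} that the infinitesimal blocks of the PPSVD then vanish. We show that this is not so: the worst case is $n^2/8+O(n)$ entries for the PPSVD, and $n^2/4+O(n)$ for the RSVD. Finally, $\lfloor n^2/3\rfloor$ is a Tur\'an number. The corresponding formula holds for products of one, two or three matrices, and fails for every longer product when $n\ge2$.

The proofs draw on several earlier ideas. An infinitesimal part is a tangent vector, and reducing it modulo the tangent space of an orbit is the method of Arnold \cite{Arnold}. Gaiduk, Sergeichuk and Zharko \cite{GSZ} applied it to chains of linear maps without unitary constraints. Parameter counts for quivers in which every space is unitary appear in \cite{Ser}, and zero patterns attainable by unitary similarity are studied in \cite{AD}. Hausel, Letellier and Rodriguez Villegas \cite[Theorem 6.15]{HLV} showed that chains of three matrices over the dual complex numbers have only $40$ indecomposable types when all four transformations are merely nonsingular. In that setting $O(n)$ entries suffice. The RSVD and PPSVD mix unitary and nonsingular transformations, and we know of no earlier superlinear lower bound for their sparsity.

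Section~\ref{sec:pre} fixes notation. Section~\ref{sec:up} constructs the sparse decompositions, and Section~\ref{sec:low} proves that they are optimal. Section~\ref{sec:reg} treats the rank condition, and Section~\ref{sec:chain} treats products of any length. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}.

\section{Dual quaternion matrices and sparsity}\label{sec:pre}

Let $\mathbb{Q}$ denote the quaternions and $\mathbb{DQ}=\mathbb{Q}+\mathbb{Q}\eps$ the dual quaternions, where $\eps$ is central and $\eps^2=0$. We write $\bM=M_{st}+M_{in}\eps$ and $\bM^*=M_{st}^*+M_{in}^*\eps$. The matrix $\bM$ is \emph{infinitesimal} if $M_{st}=0$ and \emph{appreciable} otherwise. A square $\bM$ is nonsingular exactly when $M_{st}$ is. It is unitary exactly when $\bM=U(I+S\eps)$ for quaternion matrices with $U^*U=I$ and $S^*=-S$. We call a matrix \emph{monomial} if each row and each column has at most one nonzero entry.

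\begin{lemma}[{\cite[Theorem 6.1]{QL}}]\label{lem:svd}
For every $\bM\in\mathbb{DQ}^{m\times n}$ there are unitary $\bU,\bV$ such that $\bU^*\bM\bV$ is diagonal. Its nonzero entries are $r$ dual numbers $\sigma+\tau\eps$ with $\sigma>0$ and $\tau\in\mathbb{R}$, followed by $t-r$ dual numbers $\tau\eps$ with $\tau>0$. They are unique up to order.
\end{lemma}

Here $t=\rank(\bM)$, and $r=\Arank(\bM)=\rank(M_{st})$ is the appreciable rank. We call $\bM$ \emph{regular} if $t=r$, and a triplet regular if its three members are.

The transformations in the two decompositions are
\begin{align}
\text{RSVD:}&\quad(\bA,\bB,\bC)\mapsto(\bP\bA\bQ,\ \bP\bB\bU,\ \bV\bC\bQ),\label{eq:R}\\
\text{PPSVD:}&\quad(\bA,\bB,\bC)\mapsto(\bU^*\bA\bP,\ \bP^{-1}\bB\bQ,\ \bQ^{-1}\bC\bV),\label{eq:P}
\end{align}
with $\bU,\bV$ unitary and $\bP,\bQ$ nonsingular. Singular $\bP,\bQ$, as allowed in \cite[Theorem 4.1]{LMW3}, must be excluded here, since $\bP=\bQ=0$ would remove every entry. For a product of $k$ matrices, \eqref{eq:P} generalizes to
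\begin{equation}\label{eq:K}
\bM_t\mapsto\bX_{t-1}\bM_t\bX_t^{-1},\qquad t=1,\dots,k,
\end{equation}
with $\bX_0,\bX_k$ unitary and the other $\bX_t$ nonsingular.

The \emph{cost} of a tuple is the least total number of nonzero dual quaternion entries in any tuple equivalent to it. Among tuples of $n\times n$ matrices, let $\nu_R(n)$ be the largest cost under \eqref{eq:R}, and $\nu_k(n)$ the largest cost under \eqref{eq:K}. Thus $\nu_3(n)$ belongs to the PPSVD. The maxima over regular triplets are denoted by $\nu_R^{\rm reg}(n)$ and $\nu_3^{\rm reg}(n)$.

\begin{lemma}\label{lem:core}
Regularity is preserved under multiplication by nonsingular matrices. Suppose that $M_{st}$ is monomial, and let $K\eps$ be the submatrix of $\bM$ in the zero rows and zero columns of $M_{st}$. Then $\bM$ is regular if and only if $K=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:svd}, the range of $\bM$ has dimension $r+t$ over $\mathbb{Q}$. So $\bM$ is regular exactly when this dimension is $2\rank(M_{st})$, which proves the first claim. The product of two infinitesimal blocks is zero, so block elimination takes $\bM$ to $\diag(I_r,K\eps)$. The range of this matrix has dimension $2r+\rank K$.
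\end{proof}

The next lemma is the elimination argument behind the classical generalized SVDs.

\begin{lemma}\label{lem:flag}
Divide the rows and the columns of a quaternion matrix into ordered groups. Allow unitary transformations within a group, and the addition of a multiple of a row or column to one in a later group. Then the matrix can be made monomial with positive real nonzero entries.
\end{lemma}

\begin{proof}
If the matrix is nonzero, take the first nonzero group of rows and the first nonzero block in it. The quaternion SVD of this block gives a positive entry. All other nonzero entries in its row and column lie in later groups, so it can be used to clear them. Delete its row and column and apply induction.
\end{proof}

\section{Sparse decompositions of a dual quaternion matrix triplet}\label{sec:up}

We treat both decompositions together. The \emph{middle matrix} $\bM$ is $\bA$ in the RSVD and $\bB$ in the PPSVD. The other two are the \emph{outer matrices}. By Lemma~\ref{lem:svd} and a diagonal scaling absorbed into $\bP$ and $\bQ$, we may assume that each outer matrix has the form
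\begin{equation}\label{eq:outer}
\diag(0,\ I\eps,\ I)\quad\text{(RSVD)},\qquad\diag(I,\ I\eps,\ 0)\quad\text{(PPSVD)}.
\end{equation}
The block sizes depend on the matrix and may be zero.

The blocks of $\bC$ divide the columns of $\bM$ into three ordered groups. The other outer matrix divides the rows in the same way. Rows and columns in the group belonging to $I$ are called \emph{rigid}, and the rest \emph{soft}. We also assign \emph{levels}. In the RSVD, soft is \emph{low} and rigid is \emph{high}. In the PPSVD, rigid is \emph{low} and soft is \emph{high}. In both cases low groups precede high groups.

\begin{lemma}\label{lem:ops}
The following operations on the columns of $\bM$, and their analogues on the rows, can be performed by an equivalence that preserves both outer matrices:
\begin{enumerate}
\item[\rm(O1)] adding a multiple of a column to a column in a later group;
\item[\rm(O2)] a unitary dual quaternion transformation within one group;
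\item[\rm(O3)] adding an infinitesimal multiple of a soft column to a soft column;
\item[\rm(O4)] a nonsingular transformation within the group belonging to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the operation as $\bM\mapsto\bM\bQ$. We need a unitary $\bW$ such that $\bC\bQ=\bW\bC$ in the RSVD, or $\bQ\bC=\bC\bW$ in the PPSVD. For (O2) take $\bW=\bQ$.

For the other operations write $\bQ=I+\bE$. The product $\bC\bE$ in the RSVD, or $\bE\bC$ in the PPSVD, is zero in all cases but one, and then $\bW=I$ works. The exception is (O1) between the groups belonging to $I$ and $I\eps$, where the product is $\bE\eps$. In this case $\bW=I+(\bE-\bE^*)\eps$ works. It is a unitary matrix of the kind used in \cite[Lemma 2.1]{LMW3}. The statement for rows follows by conjugate transposition.
\end{proof}

The count of entries will rest on the following inequality.

\begin{lemma}\label{lem:ineq}
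Let $a,b,q,m,z,z'\ge0$ satisfy $a+b+q+m+\max\{z,z'\}\le n$, and put $\mu=\max\{a+b,a+q,b+q\}$. Then
\begin{equation}\label{eq:F}
F:=ab+m\mu+z(a+q)+z'(b+q)-\tfrac12(z^2+z'^2)\le n^2/3 .
\end{equation}
\end{lemma}

\begin{proof}
Put $w=\max\{z,z'\}$. By symmetry assume $a\ge b$. We use the inequality $\alpha\beta+\gamma(\alpha+\beta)\le(\alpha+\beta+\gamma)^2/3$.

If $q\le b$, then $\mu=a+b$. Since $zq-z^2/2\le q^2/2$, and likewise for $z'$,
\[
F\le ab+(m+w)(a+b)+q^2\le ab+(m+w+q)(a+b)\le n^2/3 .
\]
If $q>b$, then $\mu=a+q$ and
\[
F=(ab+z'q)+(m+z)\mu+z'b-\tfrac12(z^2+z'^2).
\]
For $z'\le b$ we have $ab+z'q\le\mu b$, so $F\le\mu b+(m+w)(\mu+b)\le n^2/3$. For $z'>b$ we have $ab+z'q\le\mu z'$. With $v=\mu+b$ and $u=(z+z')/2$, this gives
\[
F\le(m+2u)v-u^2=(m+u)v+u(v-u)\le(n-v)v+v^2/4\le n^2/3 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:up}
Let $\bA,\bB,\bC\in\mathbb{DQ}^{n\times n}$. Under either \eqref{eq:R} or \eqref{eq:P}, the triplet is equivalent to one whose outer matrices have the form \eqref{eq:outer} and whose middle matrix has at most $n+\lfloor n^2/3\rfloor$ nonzero entries.
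\end{theorem}

\begin{proof}
We reduce $\bM$ in four steps and then count its entries.

\medskip
Step 1. Use Lemma~\ref{lem:flag} to make $M_{st}$ monomial. Its nonzero positions are the \emph{pivots}. A row or column without a pivot is \emph{null}, and is infinitesimal. The \emph{type} of a position is LL, LH, HL or HH, giving first the level of its row and then that of its column. Let $s,a,b,q$ be the numbers of pivots of these four types. An ``LH row'' will mean the row of an LH pivot, and similarly for columns and for the other types.

The null rows and null columns meet in a submatrix $K\eps$, the \emph{core}. Apply Lemma~\ref{lem:flag} to $K$, operating only on null rows and columns. This makes the core monomial without changing $M_{st}$. Let $m$ be the number of its nonzero entries, which we call \emph{$\eps$-pivots}.

\medskip
Step 2. Use each $\eps$-pivot of type LL to clear its column in all HH rows, and its row in all HH columns, by (O1). These operations add null rows to pivot rows and null columns to pivot columns. They preserve $M_{st}$ and the core. Since the core is monomial, none of them destroys a zero made by another.

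\medskip
Step 3. We clear every entry outside the pivots, the core, and the three regions
\begin{equation}\label{eq:regions}
\begin{aligned}
R_1&=\{\text{LH rows}\}\times\{\text{HL columns}\},\\
R_2&=\{\text{LH and HH rows}\}\times\{\text{low null columns}\},\\
R_3&=\{\text{low null rows}\}\times\{\text{HL and HH columns}\}.
\end{aligned}
\end{equation}
First consider the square submatrix spanned by the pivots whose row and column are both rigid. Diagonalize it by Lemma~\ref{lem:svd} and (O2). These pivots all have the same type, so the zeros from Step~2 are preserved, and $M_{st}$ remains monomial.

All further operations in this step are infinitesimal. Let a pivot $\alpha$ have row $r_\alpha$ and column $c_\alpha$. Adding an infinitesimal multiple of column $c_\alpha$ to another column $c$ changes only the entry $(r_\alpha,c)$, and can make it zero. By (O1) and (O3), this is allowed if $c_\alpha$ is low and $c$ is high, or if both are soft. If both are rigid, (O2) with a matrix $I+S\eps$, $S^*=-S$, allows it together with a \emph{companion} addition of an infinitesimal multiple of $c$ to $c_\alpha$. The same statements hold for rows.

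If $c$ is null, the companion addition has no effect. We can therefore clear $(r_\alpha,c)$ unless $c_\alpha$ is high and $c$ is low, that is, unless the entry lies in $R_2$. In the same way we clear the entries in null rows and pivot columns outside $R_3$.

It remains to treat the entries $(r_\alpha,c_\beta)$ and $(r_\beta,c_\alpha)$ for distinct pivots $\alpha,\beta$. The following operations change only these two entries.
\begin{itemize}
\item Suppose that the types agree. Either both entries are already zero, or the two rows or the two columns are soft. In the latter case (O3) clears both.
\item Suppose that the columns have the same level, $r_\alpha$ is low and $r_\beta$ is high. Clear $(r_\alpha,c_\beta)$ by a column operation, with its companion if needed. Then clear $(r_\beta,c_\alpha)$ by adding a multiple of $r_\alpha$ to $r_\beta$. The case where only the column levels differ is symmetric.
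\item If $\alpha$ is LL and $\beta$ is HH, clear both entries by adding multiples of $c_\alpha$ to $c_\beta$ and of $r_\alpha$ to $r_\beta$.
\item If $\alpha$ is LH and $\beta$ is HL, clear $(r_\beta,c_\alpha)$ by adding a multiple of $r_\alpha$ to $r_\beta$. The other entry lies in $R_1$.
\end{itemize}

Step 4. The low null columns without an $\eps$-pivot now vanish outside $a+q$ rows. We bring them to echelon form. Take the first group in which some of them are nonzero, and a row in which the columns from this group do not all vanish. A unitary transformation of those columns leaves just one of them nonzero in that row. Use it to clear the row in the columns under consideration from later groups. Set it aside and repeat.

The $j$th column set aside has at most $a+q-j+1$ nonzero entries. If $z$ columns are set aside in all, they contain at most $z(a+q)-z(z-1)/2$ nonzero entries, and the remaining columns under consideration are zero. Treat the low null rows without an $\eps$-pivot in the same way. This leaves $z'$ nonzero rows, with at most $z'(b+q)-z'(z'-1)/2$ nonzero entries.

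\medskip
We now count. The region $R_1$ has $ab$ positions. The row and column of an $\eps$-pivot contain at most $a+b$, $b+q$, $a+q$ or $0$ further nonzero entries, according as its type is LL, LH, HL or HH. Hence $\bM$ has at most
\begin{equation}\label{eq:count}
s+a+b+q+m+\tfrac12(z+z')+F
\end{equation}
nonzero entries, with $F$ as in \eqref{eq:F}. Counting rows and columns gives $s+a+b+q+m+\max\{z,z'\}\le n$. So \eqref{eq:count} is at most $n+F$, and Lemma~\ref{lem:ineq} completes the proof.
\end{proof}

\begin{remark}
In the PPSVD, each LL pivot is alone in its row and column, and the corresponding entries of both outer matrices equal $1$. The rest of the reduced product is infinitesimal. Thus the LL pivots display the appreciable singular values of $\bA\bB\bC$, as does the form in \cite[Theorem 5.1]{LMW3}.
\end{remark}

\section{Optimality of the decompositions}\label{sec:low}

In this section all dimensions are real, and $x,y,w$ denote tuples of quaternion matrices. Put
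\[
\cV=(\mathbb{Q}^{n\times n})^k,\qquad G=\mathrm{Sp}(n)\times\mathrm{GL}_n(\mathbb{Q})^{k-1}\times\mathrm{Sp}(n),
\]
where $\mathrm{Sp}(n)$ is the quaternion unitary group, of dimension $2n^2+n$. Let $\Delta\subset G$ be the subgroup of tuples of diagonal matrices. Then
\begin{equation}\label{eq:dims}
\dim\cV=4kn^2,\qquad\dim G=4kn^2+2n,\qquad\dim\Delta=4kn+2n .
\end{equation}
For products, $g=(g_0,\dots,g_k)\in G$ acts by $(gx)_t=g_{t-1}x_tg_t^{-1}$. For the RSVD we take $k=3$, list the triplet in the order $(\bB,\bA,\bC)$, and put
\[
gx=(g_1x_1g_0^{-1},\ g_1x_2g_2^{-1},\ g_3x_3g_2^{-1}).
\]
Let $\fg$ be the Lie algebra of $G$. The dual quaternion equivalences are exactly the maps
\begin{equation}\label{eq:tangent}
x+y\eps\ \mapsto\ gx+g(y+\xi x)\eps,\qquad g\in G,\quad\xi\in\fg .
\end{equation}

We use standard facts from real algebraic geometry \cite{BCR}. Projections of semialgebraic sets are semialgebraic, every such set is a finite union of smooth semialgebraic manifolds, and dimensions add along the fibres of semialgebraic maps. The orbit $Gx$ is a smooth semialgebraic submanifold, with tangent space $g(\fg x)$ at $gx$. ``Almost all'' means outside a semialgebraic subset of smaller dimension. A subgroup of $G$ is \emph{unipotent} if $h_t-I$ is nilpotent for each of its elements $h$ and each $t$.

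A dual quaternion entry has eight real coordinates. The proof of the next lemma shows that, once the orbit of the standard part is fixed, each entry contributes at most four to the parameter count.

\begin{lemma}\label{lem:count}
Let $x\in\cV$, and let $\cY\subset\cV$ be a real subspace of codimension $c$. Suppose that for every $y\in\cY$ there is a real algebraic subgroup $H_y\subset G$ of dimension at least $d$ such that
\begin{equation}\label{eq:fix}
hx=x\quad\text{and}\quad hy-y\in\fg x\qquad\text{for all }h\in H_y .
\end{equation}
Then for almost all $y\in\cY$ the cost of $x+y\eps$ is at least $(d-c-2n)/4$. If every $H_y$ is unipotent, this bound improves to $kn+(d-c)/4$.
\end{lemma}

\begin{proof}
Fix a set of $N$ positions. Let $\cZ\subset\cV$ be the subspace of tuples supported on it, so that $\dim\cZ=4N$. Define
\[
\Gamma=\{(g,y)\in G\times\cY:\ gx\in\cZ,\ \ gy\in\cZ+g(\fg x)\}.
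\]
By \eqref{eq:tangent}, $x+y\eps$ is equivalent to a tuple supported on these positions exactly when $y$ lies in the projection of $\Gamma$ to $\cY$. There are finitely many sets of positions. It therefore suffices to prove the stated bounds on $N$ when this projection has dimension $\dim\cY$.

We first bound $\dim\Gamma$ from above. Put $o=\dim\fg x$, and split $Gx\cap\cZ$ into finitely many smooth semialgebraic manifolds. Let $\mathcal S$ be one of them, of dimension $e$. The set of $g$ with $gx\in\mathcal S$ has dimension $e+\dim G-o$. For each such $g$, the tangent space of $\mathcal S$ at $gx$ lies in both $\cZ$ and $g(\fg x)$. Hence $\dim(\cZ+g(\fg x))\le4N+o-e$. Adding the two dimensions gives
\begin{equation}\label{eq:Gup}
\dim\Gamma\le\dim G+4N .
\end{equation}

For a bound from below, let $(g,y)\in\Gamma$. The group $\Delta$ preserves $\cZ$, and $H_y$ preserves $\fg x$. So \eqref{eq:fix} gives $(\delta gh,y)\in\Gamma$ for all $\delta\in\Delta$ and $h\in H_y$. In particular,
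\[
\dim\Gamma\ge\dim\cV-c+d .
\]
If $H_y$ is unipotent, then $\Delta\cap gH_yg^{-1}$ is trivial, because a unipotent diagonal matrix is the identity. The map $(\delta,h)\mapsto\delta gh$ is then injective, and
\[
\dim\Gamma\ge\dim\cV-c+d+\dim\Delta .
\]
Comparing with \eqref{eq:Gup} and using \eqref{eq:dims} gives both claims.
\end{proof}

We verify \eqref{eq:fix} by duality. The real bilinear form $\langle w,y\rangle=\sum_t\Retr(w_ty_t)$ on $\cV$ is nondegenerate. Let $\cW$ be the annihilator of $\fg x$, and define $w^h$ by $\langle w^h,y\rangle=\langle w,hy\rangle$. Then
\begin{equation}\label{eq:dual}
hy-y\in\fg x\iff\langle w^h-w,y\rangle=0\ \text{ for all }w\in\cW .
\end{equation}
The identity $\Retr(XY)=\Retr(YX)$ makes these objects explicit. For products, $(w^h)_t=h_t^{-1}w_th_{t-1}$, and $\cW$ is given by
\begin{equation}\label{eq:WP}
x_1w_1\text{ and }w_kx_k\text{ Hermitian},\qquad w_tx_t=x_{t+1}w_{t+1}\quad(1\le t<k).
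\end{equation}
For the RSVD, $w^h=(h_0^{-1}w_1h_1,\ h_2^{-1}w_2h_1,\ h_2^{-1}w_3h_3)$, and $\cW$ is given by
\begin{equation}\label{eq:WR}
w_1x_1\text{ and }x_3w_3\text{ Hermitian},\qquad x_1w_1+x_2w_2=0,\qquad w_2x_2+w_3x_3=0 .
\end{equation}

\begin{lemma}\label{lem:nil}
If $x_1\cdots x_k=0$ and $w$ satisfies \eqref{eq:WP}, then $x_1\cdots x_tw_t=0$ and $w_tx_t\cdots x_k=0$ for $t=1,\dots,k$.
\end{lemma}

\begin{proof}
Repeated use of \eqref{eq:WP} gives $(x_1w_1)^k=x_1\cdots x_kw_k\cdots w_1=0$. A nilpotent Hermitian quaternion matrix is zero, so $x_1w_1=0$. The first claim follows by induction from $x_1\cdots x_tw_t=(x_1\cdots x_{t-1}w_{t-1})x_{t-1}$. The second is symmetric.
\end{proof}

For a partition $n=n_1+\dots+n_k$ into nonnegative integers, let $E_t$ be the diagonal projection onto the $t$th block of coordinates. Let $T_k(n)$ be the maximum of $\sum_{i<j}n_in_j$ over all such partitions. This is the number of edges of the $k$-partite Tur\'an graph. In particular, $T_1(n)=0$, $T_2(n)=\lfloor n^2/4\rfloor$ and $T_3(n)=\lfloor n^2/3\rfloor$.

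\begin{lemma}\label{lem:turan}
Take $x_t=I-E_t$ for products, or $k=3$ and $x=(E_1,\ I-E_2,\ E_3)$ for the RSVD. For almost all $y\in\cV$, the cost of $x+y\eps$ is at least $kn+\sum_{i<j}n_in_j$.
\end{lemma}

\begin{proof}
Let $S$ be a strictly block upper triangular quaternion matrix. Form $S_t$ by keeping its blocks $(i,j)$ with $i\le t<j$ and setting the others to zero. Thus $S_0=S_k=0$. For any two such matrices $S,S'$ we have $S_tS'_t=0$. The tuples $h=(I+S_t)_{t=0}^k$ therefore form a unipotent subgroup $H\subset G$ of dimension $4\sum_{i<j}n_in_j$. We show that $hx=x$ and $w^h=w$ for all $h\in H$ and $w\in\cW$. By \eqref{eq:dual}, Lemma~\ref{lem:count} then applies with $\cY=\cV$ and $H_y=H$.

For products, both $S_{t-1}x_t$ and $x_tS_t$ consist of the blocks $(i,j)$ of $S$ with $i<t<j$. Hence $hx=x$. Since $x_1\cdots x_k=0$, Lemma~\ref{lem:nil} shows that $w_t$ is supported in the blocks $(i,j)$ with $i\le t\le j$. It follows that $S_tw_t=0$ and $w_tS_{t-1}=0$, so $w^h=w$.

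For the RSVD, the identities $S_1E_1=0$, $S_1x_2=x_2S_2$ and $E_3S_2=0$ give $hx=x$. The two equations in \eqref{eq:WR} give $E_3w_2=0$ and $w_2E_1=0$, and then $E_1w_1E_1=0$ and $E_3w_3E_3=0$. The Hermitian matrices $w_1E_1$ and $E_3w_3$ thus have square zero, and so vanish. Since $S_1=E_1S_1$ and $S_2=S_2E_3$, we obtain
\[
w_1S_1=w_2S_1=S_2w_2=S_2w_3=0 .
\]
Again $w^h=w$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge1$,
\[
\nu_R(n)=\nu_3(n)=3n+\lfloor n^2/3\rfloor .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:up} gives the upper bound, since each outer matrix has at most $n$ nonzero entries. Lemma~\ref{lem:turan}, with $n_1,n_2,n_3$ as equal as possible, gives the lower bound.
\end{proof}

\section{Triplets whose ranks equal their appreciable ranks}\label{sec:reg}

Regularity lowers the worst case, by different amounts for the two decompositions, but leaves it quadratic.

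\begin{theorem}\label{thm:reg}
For regular triplets of $n\times n$ dual quaternion matrices,
\[
\nu_R^{\rm reg}(n)=n^2/4+O(n),\qquad\nu_3^{\rm reg}(n)=n^2/8+O(n).
\]
\end{theorem}

\begin{proof}
We begin with the upper bounds. The blocks $I\eps$ in \eqref{eq:outer} are absent, so each level is a single group, and (O4) applies to all soft rows and columns. Perform Steps 1--3 of Theorem~\ref{thm:up}. The core is zero by Lemma~\ref{lem:core}. Scale every pivot with a soft row or column to $1$. Apart from the pivots, the nonzero entries of $\bM$ lie in the blocks
\[
Z\eps\ \text{ in }R_1,\qquad\begin{pmatrix}D\\L\end{pmatrix}\eps\ \text{ in }R_2,\qquad(D',\ L')\eps\ \text{ in }R_3 .
\]
Here $D$ and $L$ occupy the LH and HH rows, and $D'$ and $L'$ occupy the HL and HH columns.

The LH columns contain only their pivots. We may therefore apply any unitary quaternion matrix to the LH rows and restore the pivots by (O2) on the LH columns. Likewise, we may apply any unitary quaternion matrix to the HL columns.

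\medskip
Step 1 (upper bound, RSVD). Make $Z$ diagonal by its SVD. The low null columns are soft, so (O4) brings the block in $R_2$ to reduced column echelon form. If its coefficient matrix has rank $z$, this form has at most $z+z(a+q-z)$ nonzero entries. Since $a+q+z\le n$, this is at most $n+z(n-2z)\le n+n^2/8$. The same holds for $R_3$. The total is at most $n^2/4+O(n)$.

\medskip
Step 2 (upper bound, PPSVD). Make $D$ and $D'$ diagonal by their SVDs, and let $\rho,\rho'$ be their ranks. Clear the first $\rho$ columns of $L$ by adding multiples of LH rows to HH rows. This creates appreciable entries where HH rows meet LH columns. Remove them by adding multiples of HH columns to LH columns, which (O4) allows. The only other new entries lie where HH rows meet HL columns, or where low null rows meet LH columns. They are infinitesimal and outside \eqref{eq:regions}, so Step~3 of Theorem~\ref{thm:up} removes them without changing anything else. In the same way clear the first $\rho'$ rows of $L'$.

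Now $L$ is supported on columns where $D$ vanishes, and $L'$ on rows where $D'$ vanishes. We may transform these columns and rows unitarily. By (O4) on the HH rows and columns, we may also replace $(L',L)$ by $(L'X^{-1},XL)$ for any nonsingular $X$. Reduce $L$ to $\left(\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right)$. This form can be maintained under every block upper triangular $X$ with unitary diagonal blocks, so Lemma~\ref{lem:flag} makes $L'$ monomial as well.

The last $a-\rho$ rows and the last $b-\rho'$ columns of $Z$ may still be transformed unitarily. Diagonalize the block in which they meet. With $u=\max\{\rho,\rho'\}$, the number of positions of $Z$ outside this block is
\[
ab-(a-\rho)(b-\rho')\le u(a+b-u)\le u(n-2u)\le n^2/8,
\]
because $a+b+u\le n$. All other blocks are monomial, so the total is at most $n^2/8+O(n)$.

\medskip
Step 3 (lower bound, PPSVD). Take $x_t=I-E_t$ with $(n_1,n_2,n_3)=(p,r,p)$, and put
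\[
\cY=\{y:\ E_ty_tE_t=0\text{ for }t=1,2,3\}.
\]
By Lemma~\ref{lem:core}, $x+y\eps$ is regular for $y\in\cY$. The codimension is $c=8p^2+4r^2$.

Enlarge the group $H$ of Lemma~\ref{lem:turan} by allowing $h_0=\diag(U,I,I)$ and $h_3=\diag(I,I,U')$ with $U,U'\in\mathrm{Sp}(p)$. It still fixes $x$, and its dimension is at least $d=8p^2+8pr$. For $w\in\cW$ we showed that $w_1=E_1w_1$ and $w_3=w_3E_3$. Hence
\[
w^h-w=\bigl(w_1(h_0-I),\ 0,\ (h_3^{-1}-I)w_3\bigr)
\]
is supported in block $(1,1)$ of the first matrix and block $(3,3)$ of the third. It annihilates $\cY$, so \eqref{eq:fix} holds. Lemma~\ref{lem:count} gives regular triplets of cost at least
\[
2pr-r^2-n/2=r(n-2r)-n/2 .
\]
Choose $r\equiv n\pmod 2$ with $|r-n/4|\le1$ to obtain $n^2/8-O(n)$.

\medskip
Step 4 (lower bound, RSVD). Use two blocks, of sizes $p$ and $r=n-p$. Take
\[
x_1=x_3=\diag(I_p,0),\qquad x_2=\diag(\Sigma,0),\qquad\Sigma=\diag(1,2,\dots,p).
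\]
Let $\cY$ consist of the triplets whose three $(2,2)$ blocks vanish. Then $x+y\eps$ is regular for $y\in\cY$, and $c=12r^2$. The tuples
\[
h_0=\begin{pmatrix}I&0\\0&U\end{pmatrix},\quad
h_1=\begin{pmatrix}I&S\\0&I\end{pmatrix},\quad
h_2=\begin{pmatrix}I&0\\S'&I\end{pmatrix},\quad
h_3=\begin{pmatrix}I&0\\0&U'\end{pmatrix},
\]
with $U,U'\in\mathrm{Sp}(r)$ and $S,S'$ arbitrary, form a group $H$ that fixes $x$. Its dimension is at least $8pr+4r^2$.

Let $w\in\cW$, and let $\Omega$ be the $(1,1)$ block of $w_2$. By \eqref{eq:WR},
\[
w_1=\begin{pmatrix}-\Sigma\Omega&*\\0&*\end{pmatrix},\qquad
w_3=\begin{pmatrix}-\Omega\Sigma&0\\ *&*\end{pmatrix},
\]
and both $\Sigma\Omega$ and $\Omega\Sigma$ are Hermitian. Thus $\Sigma^2\Omega=\Sigma\Omega^*\Sigma=\Omega\Sigma^2$. So $\Omega$ is diagonal, and hence real. The subspace $\cW'\subset\cW$ on which $\Omega=0$ therefore has codimension at most $p$.

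For $w\in\cW'$, block multiplication shows that $w^h-w$ is supported in the three $(2,2)$ blocks. So $\cW'$ annihilates $hy-y$ for every $y\in\cY$. Consequently the $H$-orbit of the class of $y$ in $\cV/\fg x$ has dimension at most $p$. The stabilizer $H_y$ of this class has dimension at least $d=8pr+4r^2-p$. Lemma~\ref{lem:count} gives regular triplets of cost at least
\[
2r(p-r)-O(n)=2r(n-2r)-O(n).
\]
Choose $r=\lfloor n/4\rfloor$ to obtain $n^2/4-O(n)$.
\end{proof}

\begin{remark}
If the infinitesimal blocks in \cite[Theorem 5.1]{LMW3} vanished for regular triplets, as stated in \cite[Remark 5.1]{LMW3}, then $3n$ entries would suffice. Theorem~\ref{thm:reg} rules this out for large $n$, for any choice of transformations. The statement already fails for $n=2$. The regular matrices $\bA=\diag(1,0)$, $\bB=\left(\begin{smallmatrix}\eps&0\\1&0\end{smallmatrix}\right)$ and $\bC=I$ have product $\diag(\eps,0)$, whereas that form without its infinitesimal blocks has a regular product.
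\end{remark}

\section{Products of any length}\label{sec:chain}

Lemma~\ref{lem:turan} gives $\nu_k(n)\ge kn+T_k(n)$ for every $k$. Triplets are the longest products for which this bound is the true value.

\begin{theorem}\label{thm:chain}
For all $k,n\ge1$,
\begin{equation}\label{eq:long}
kn+\lfloor k/2\rfloor\lfloor n^2/4\rfloor\le\nu_k(n)\le kn^2 .
\end{equation}
For $n\ge2$, the equality $\nu_k(n)=kn+T_k(n)$ holds if and only if $k\le3$.
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:long} is trivial, and $\nu_1(n)=n$ by Lemma~\ref{lem:svd}. Let $k\ge2$. Use two blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $x_1,\dots,x_k$ be the first $k$ terms of the periodic sequence
\[
E_2,\ E_1,\ E_1,\ E_2,\ E_2,\ E_1,\ E_1,\ E_2,\ \dots
\]
Thus $x_{t+1}=I-x_t$ for odd $t$, and $x_{t+1}=x_t$ for even $t$. For each odd $t<k$ put $h_t=I+S_t$, where $S_t$ is any matrix with $S_t=x_{t+1}S_tx_t$. Put $h_t=I$ for all other $t$. These tuples form a unipotent group of dimension $4\lfloor k/2\rfloor\lfloor n^2/4\rfloor$. It fixes $x$, since $x_tS_t=S_tx_{t+1}=0$.

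For $w\in\cW$, put $u_0=x_1w_1$ and $u_t=w_tx_t$ for $t\ge1$. Lemma~\ref{lem:nil} gives $u_0=u_k=0$. For odd $t<k$, \eqref{eq:WP} gives $x_tu_t=x_tx_{t+1}w_{t+1}=0$. For even $t$ with $0<t<k$, it follows that
\[
u_t=u_tx_t=x_{t+1}w_{t+1}x_{t+1}=x_{t+1}u_{t+1}=0 .
\]
So $u_t=0$ for every even $t$. For odd $t<k$ we conclude that $S_tw_t=S_tu_{t-1}=0$ and $w_{t+1}S_t=u_{t+1}S_t=0$. Hence $w^h=w$, and Lemma~\ref{lem:count} with $\cY=\cV$ proves \eqref{eq:long}.

If $k\ge4$ and $n\ge2$, then
\[
\lfloor k/2\rfloor\lfloor n^2/4\rfloor\ge(n^2-1)/2>n(n-1)/2\ge T_k(n),
\]
so the equality fails. It holds for $k=1$ as noted above, and for $k=3$ by Theorem~\ref{thm:main}.

For $k=2$, apply the proof of Theorem~\ref{thm:up} to the PPSVD of $(I,\bM_1,\bM_2)$. All rows of the middle matrix lie in one rigid low group. Only unitary row operations are used, so the reduction is an equivalence of pairs. Moreover $b=q=z'=0$, and hence $F\le a(m+z)\le n^2/4$ in \eqref{eq:count}. This gives $\nu_2(n)\le2n+\lfloor n^2/4\rfloor$, which matches Lemma~\ref{lem:turan}.
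\end{proof}

\section{Two examples}\label{sec:ex}

The first example illustrates the reduction. The second shows the obstruction directly in the smallest case.

\begin{example}
Reduce the following triplet by the RSVD transformations \eqref{eq:R} to $\nu_R(3)=12$ nonzero entries:
\[
\bA=\begin{pmatrix}\mathbf{i}\eps&\mathbf{j}\eps&1\\ \mathbf{k}\eps&\eps&\eps\\ 1&\eps&\eps\end{pmatrix},\qquad\bB=\bC=\diag(\eps,\eps,1).
\]
\end{example}

\noindent{\bf Solution.}
Rows and columns $1$ and $2$ are low. The middle matrix $\bA$ has an LH pivot at $(1,3)$, an HL pivot at $(3,1)$, and an $\eps$-pivot of type LL at $(2,2)$. Step~2 of Theorem~\ref{thm:up} subtracts row $2$ from row $3$ and column $2$ from column $3$. Following Lemma~\ref{lem:ops}, take
\[
\bP=\bQ^*=\begin{pmatrix}1&0&0\\0&1&0\\0&-1&1\end{pmatrix},\qquad
\bU=\bV^*=\begin{pmatrix}1&0&0\\0&1&-\eps\\0&\eps&1\end{pmatrix}.
\]
Then $\bP\bB\bU=\bB$, $\bV\bC\bQ=\bC$, and
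\[
\bP\bA\bQ=\begin{pmatrix}\mathbf{i}\eps&\mathbf{j}\eps&1-\mathbf{j}\eps\\ \mathbf{k}\eps&\eps&0\\ 1-\mathbf{k}\eps&0&0\end{pmatrix}.
\]
This leaves $12$ nonzero entries. Up to permutations, the standard part is that of Lemma~\ref{lem:turan} with $n_1=n_2=n_3=1$. So almost every triplet with this standard part requires $12$ entries.

\begin{example}
Show that no PPSVD transformation \eqref{eq:P} reduces the following triplet to fewer than $\nu_3(2)=7$ nonzero entries:
\[
\bA=\begin{pmatrix}\eps&0\\0&1\end{pmatrix},\qquad
\bB=\begin{pmatrix}1&0\\ \eps&\eps\end{pmatrix},\qquad\bC=I_2 .
\]
\end{example}

\noindent{\bf Solution.}
Each matrix has rank $2$, so an equivalent triplet with at most six nonzero entries would consist of monomial matrices. Write $\bA\bB\bC=Z\eps$. Under \eqref{eq:P}, the matrices $A_{st}A_{st}^*$ and $ZZ^*$ undergo the same unitary similarity. For a monomial triplet both are diagonal, so they would have to commute. But
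\[
A_{st}A_{st}^*=\begin{pmatrix}0&0\\0&1\end{pmatrix}\quad\text{and}\quad ZZ^*=\begin{pmatrix}1&1\\1&2\end{pmatrix}
\]
do not commute.

\section{Conclusions}\label{sec:con}

For triplets of $n\times n$ matrices, passing from real to dual quaternion entries costs exactly $\lfloor n^2/3\rfloor$ additional nonzero entries in the worst case, in both the RSVD and the PPSVD. If all three ranks equal the appreciable ranks, the leading coefficient drops to $1/4$ for the RSVD and to $1/8$ for the PPSVD. We have not determined the linear terms in these two regular cases, the exact values for rectangular triplets, or the value of $\nu_k(n)$ for $k\ge4$.

\end{document}
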